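\documentclass[twoside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Top}{\mathrm{Top}}

\title{Minimax Probe Counts for Maximum Inner Product Search\\ with Gaussian Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An inverted file splits a database of $N$ vectors in $\R^d$ into $m$ lists and opens a few of them for each query. We determine how many equal-size lists must be opened to retrieve the top $k$ inner products when the query is Gaussian and the database is worst-case. For all $m$ and $k/N$, the hardest database is the uniform one on the sphere, up to the factors below. For example, let $k=N/m$. Any fixed recall below one requires and is achieved with $(2-m^{-2/d})^{d/2}$ lists, up to a factor $\exp O(\sqrt{d\ln\ln m}+\ln\ln m)$. Perfect recall takes $2^d(1-m^{-2/d})^{d/2}$ lists on average when $m\ge2^{d/2}$, up to a factor $O(\sqrt d\ln^3m)$. Each vector is stored once, and nothing is assumed about norms, gaps or clusters. For centered log-concave queries we prove the upper bounds $2^{d/2}$ and $2^d$, with the same factors. These counts exclude the cost of choosing the lists. When $k\ge m$, the bound for recall below one also holds with that cost included. The proof shows that two queries which both rank some vector highly form a rare pair, with sharp constants coming from Young's convolution inequality.
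\end{abstract}

\section{Introduction}

In maximum inner product search (MIPS), we preprocess distinct vectors $x_1,\dots,x_N\in\R^d$, $d\ge2$. Given a query $q$, we want the set $\Top_k(q)$ of the $k$ indices with the largest scores $q\cdot x_i$. Large systems partition the database into $m$ lists, open $m_{ADC}$ of them, and score the compressed vectors inside \cite{PQ}.

Wu, Guo, Kumar and Simcha \cite{LOD} model the time of such a search as the product of $N$, the fraction $m_{ADC}/m$ and the bitrate. They improve the use of the bitrate by observing that the queries which reach a list are concentrated. They hold $m_{ADC}/m$ at $1/10$. Their analysis places the centers uniformly on the sphere, and they argue informally that this is a conservative model of real data.

We study the factor that they hold fixed. How small can $m_{ADC}$ be made on an arbitrary database, and is the uniform model really the worst case? An arbitrary database may have widely varying norms, nested clusters and near ties at every scale. The queries that retrieve a given vector may then form a long thin set, so distances between queries say little about what they retrieve. We show that, for Gaussian queries, none of this makes a database substantially harder to partition than the uniform one.

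\subsection{Background}

\begin{itemize}
\item \textbf{Balanced partition}: a partition of $[N]$ into $m$ lists of sizes $\lfloor N/m\rfloor$ or $\lceil N/m\rceil$.
\item \textbf{Router}: a measurable rule that maps a query to the set of lists that it opens, or \emph{probes}.
\item \textbf{Recall}: the expected fraction of $\Top_k(q)$ that lies in opened lists.
\item \textbf{Notation}: $p=k/N$ and $L=2+\ln(m/p)$. For subsets of Euclidean space, $|\cdot|$ is volume. Constants in $O(\cdot)$ are absolute.
\end{itemize}

\begin{assumption}\label{as}
One of the following holds.
\begin{itemize}
\item[\textup{(G)}] The query is a nondegenerate centered Gaussian vector.
\item[\textup{(LC)}] The query has a log-concave density that is positive near the origin, as is every centered log-concave density.
\end{itemize}
\end{assumption}
In case (G), a linear change of coordinates makes the query standard. In both cases ties have probability zero, and we ignore them.

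\subsection{The Uniform Database as a Benchmark}

The following picture explains our formulas. Suppose the database fills the unit sphere evenly. Then $\Top_k(q)$ is a spherical cap of angular radius $\varphi$, with $\sin\varphi\approx p^{1/d}$. An ideal list is a cap of radius $\alpha$, with $\sin\alpha\approx m^{-1/d}$.

To find \emph{all} of $\Top_k(q)$, we must open every list whose center is within angle $\alpha+\varphi$ of $q$. To find \emph{most} of it, a smaller angle $\theta$ suffices. The step from $q$ to a typical answer is almost orthogonal to the step from that answer to its center, so $\cos\theta=\cos\alpha\cos\varphi$. The sines of these two angles give the first row of Table~\ref{tab}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
Query & Perfect recall: $S_1(u,v)$ & High recall: $S_2(u,v)$\\
\hline
(G) & $\sin\min(\pi/2,\ \arcsin u+\arcsin v)$ & $\sqrt{u^2+v^2-u^2v^2}$\\
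(LC) & $u+v$ & $\sqrt{u^2+v^2}$\\
\hline
\end{tabular}
\caption{The functions $S_1,S_2$ on $[0,1]^2$.}
\label{tab}
\end{table}

For $i=1,2$, define
\[
F_i(s,s')=S_i\big(s^{1/d},s'^{1/d}\big)^d,\qquad M_i=m\,F_i(p,1/m),
\]
where arguments of $F_i$ larger than $1$ are replaced by $1$. In case (G), for instance,
\[
M_2=\big(1+p^{2/d}(m^{2/d}-1)\big)^{d/2}.
\]

\subsection{Contributions}

\begin{itemize}
\item Under Assumption~\ref{as}, every database has a balanced partition in which $\Top_k(q)$ meets $O(L^3M_1)$ lists on average (Theorem~\ref{t1}). It also has one on which recall $1-\delta$ takes at most $\Lambda M_2$ probes (Theorem~\ref{t2}). Here
\[
\Lambda=\exp\Big(c\sqrt{d\ln(L/\delta)}+c\ln(L/\delta)\Big)
\]
and $c$ is a sufficiently large absolute constant. The partitions depend on $k$, $\delta$ and the query distribution.
\item For Gaussian queries, evenly spread databases on the sphere force $M_1/(c\sqrt d)$ and $M_2/\Lambda$ probes, for every balanced partition and every router (Theorem~\ref{t3}).
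\item For $k\ge m$, a router that scores a random sample attains the high-recall bound with its own cost counted (Theorem~\ref{t4}).
\item For Gaussian queries and $N$ independent vectors from \emph{any} distribution, an index that depends only on the distribution finds an exact maximizer with probability $1-\delta$. It scans at most $\Lambda(2-N^{-2/d})^{d/2}$ vectors on average, not counting routing. The uniform distribution is again the hardest (Theorem~\ref{t5}).
\end{itemize}

\section{Related Work}

\textbf{Random instances and approximate search.} On uniformly random databases, spherical filters \cite{BDGL,Laarhoven} already give our high-recall exponent. In particular, $(2-N^{-2/d})^{d/2}$ is the near-linear-space case of Laarhoven's tradeoff \cite[Theorem 2]{Laarhoven} at the critical density, and there it includes routing. Data-dependent hashing \cite{AR,ALRW} reduces worst-case \emph{approximate} near neighbor search to a random instance. That reduction needs an approximation factor, and its query exponent tends to one as the factor does. Our theorems are an analogous reduction for exact ranks, with a random query in place of the approximation factor.

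\textbf{Compression for similarity queries.} Ingber, Courtade and Weissman \cite{ICW} study queries with a fixed distance threshold and no false negatives. The function $S_1$ of case (G) appears in their exponent for Gaussian sources. They also show that Gaussian sources need the largest rate among i.i.d.\ sources of given variance. Our lower bound for perfect recall uses isoperimetry as theirs does. Their upper bounds use the triangle inequality, which does not control ranks in an arbitrary database.

\textbf{Partition theorems.} For fixed $d\ge4$, Matou\v sek's shallow partition theorem \cite{Matousek} bounds the number of parts meeting the top $N/m$ by $O_d(m^{1-1/\lfloor d/2\rfloor})$, for every query. Theorem~\ref{t1} gives $O(2^d\ln^3m)$ on average over a log-concave query. Work on learned partitions \cite{DIRW,KPW} seeks a good partition for a given instance. We know of no earlier determination of the worst-case probe count for random queries.

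\textbf{Tools.} The random caps below follow Clarkson and Shor \cite{CS}, and the balancing lemma is a variant of \cite{AHA}. Our sets $W_{a,b}$ are relatives of the Macbeath regions used in economic cap coverings \cite{BL,Pafis}. Those coverings lose dimension-dependent factors, which are the very quantities we need to determine. Szarek and Voiculescu \cite{SV} showed that the Brunn--Minkowski exponent $1/d$ becomes $2/d$ when a small fraction of pairs may be dropped. Using Young's inequality with exponents near one follows Lieb's proof of the entropy power inequality \cite{Lieb}.

\section{Methods}

Only the direction of a query affects its ranking. We may therefore take $q$ uniform on a convex body $K$ of volume one. In case (G), $K$ is a centered ball. In case (LC), with density $f$, take
\[
K=\Big\{z:\ d\int_0^\infty f(rz)\,r^{d-1}\,dr\ge1\Big\}.
\]
This set is convex by Ball's theorem \cite{Ball}. Polar coordinates show that it has volume one and gives the right distribution of directions.

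The construction uses $B=\lfloor N/m\rfloor\ge N/(2m)$ and a parameter $\gamma\in(0,1/8]$.

\subsection{Caps}

The queries that retrieve $x_i$ form the set $T_i=\{q\in K:i\in\Top_k(q)\}$, and $\sum_i|T_i|=k$. These sets need not be convex. Sampling gives convex substitutes.

Take finitely many affine functions $\ell_i$ with distinct slopes. Let $R$ contain each index independently with probability $\rho$. The \emph{envelope} of $R$ is the convex function $h=\max_{j\in R}\ell_j$. If $R$ is empty, let $h$ be a constant below all the $\ell_i$ on $K$. The \emph{cap} of $i$ is $C_i=\{q\in K:\ell_i(q)>h(q)\}$. If $i$ has rank $r$ at $q$, then $q\in C_i$ with probability $(1-\rho)^r$. Hence
\begin{equation}\label{sample}
\Pr\{q\notin C_i\}\le\rho r,\qquad \sum_i\E|C_i|\le1/\rho .
\end{equation}

\subsection{Grouping by Popularity}

Frequently retrieved vectors should not share lists with rarely retrieved ones. From now on, $C_i$ denotes the cap for the scores $q\cdot x_i$ and the rate $\rho=\gamma/k$. The \emph{level} $j(i)$ is the least integer $j\ge0$ with $\E|C_i|\le2^jp/\gamma$. There are $O(L)$ levels, and \eqref{sample} gives
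\begin{equation}\label{levels}
\sum_i2^{j(i)}\le N+\frac{2\gamma}{p}\sum_i\E|C_i|\le3N .
\end{equation}

\subsection{Balancing with Biases}

Our centers are random queries, each of which claims the $B$ vectors that it ranks highest. Biases give every vector the same chance of being claimed.

\begin{lemma}\label{bias}
Let $H\subseteq[N]$ have size $n>B$. There are numbers $(\nu_i)_{i\in H}$ such that each of the sets
\[
T_i'=\{y\in K:\ y\cdot x_i-\nu_i\text{ is among the $B$ largest of }(y\cdot x_j-\nu_j)_{j\in H}\}
\]
has volume $B/n$.
\end{lemma}

Let $C_i'$, $i\in H$, be the caps for these biased scores and the rate $\gamma/B$. The \emph{group} of $H$ is the set $G$ of the $\lceil n/2\rceil$ indices with the smallest $\E|C_i'|$. By \eqref{sample},
\begin{equation}\label{group}
\E|C_i'|\le\frac{2B}{\gamma n}\qquad(i\in G).
\end{equation}
Levels, biases and groups are deterministic.

\subsection{Indexing and Search Algorithms}

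\paragraph{Algorithm 1: Index.}
\begin{enumerate}
\item For each level, let $H$ be its set of indices. While $H$ has $n>B$ elements:
\begin{enumerate}
\item Compute the biases and the group $G$ of $H$.
\item Draw $n_c=\lceil(n/B)\ln(2m)\rceil$ independent uniform centers from $K$.
\item Put each $i\in G$ in the \emph{bucket} of the first center that lies in $T_i'$. If there is none, put $i$ in the \emph{overflow}.
\item Remove $G$ from $H$.
\end{enumerate}
Put what remains of $H$ in the overflow.
\item Concatenate the buckets and the overflow. Cut the sequence into $m$ balanced lists.
\end{enumerate}
A bucket has at most $B$ members, so it meets at most two lists.

\paragraph{Algorithm 2: Search.} Fix a routing sample of $n_0$ indices, drawn uniformly with replacement. Given $q$:
\begin{enumerate}
\item Score the sample and keep its best $\lceil2pn_0\rceil$ draws, or all of them if there are fewer.
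\item Open the lists containing these draws, and return the best $k$ vectors found.
\end{enumerate}

\section{Analysis}

A query $q$ needs the bucket of a center $y$ only if some vector is ranked highly by both. We bound the probability of this event without using the distance between $q$ and $y$. All proofs are in the Appendix.

\subsection{Pairs of Queries That Share a Vector}

Fix continuous convex functions $h,h'$ on $K$ and numbers $s\ge p$, $s'\ge1/m$. Call two sets $C,C'$ \emph{matched} if $|C|\le s$, $|C'|\le s'$, and
\[
C=\{q\in K:q\cdot x-\nu>h(q)\},\qquad C'=\{y\in K:y\cdot x-\nu'>h'(y)\}
\]
for some real $\nu,\nu'$ and one common $x\in\R^d$.

\begin{lemma}\label{pairs}
\textup{(a)} There is a set $Z_1\subseteq K\times K$ with $|Z_1|\le3F_1(s,s')$ that contains $C\times C'$ for all matched $C,C'$.

\textup{(b)} Let $0<\eta<1$, $\lambda=\ln((eL)^4/\eta)$ and $\Delta=2\sqrt{d\lambda}+2\lambda$. There is a set $Z_2\subseteq K\times K$ with $|Z_2|\le16d\,e^\Delta F_2(s,s')$ such that all matched $C,C'$ satisfy
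\[
|(C\times C')\setminus Z_2|\le\eta ss' .
\]
\end{lemma}

The sets $Z_1,Z_2$ do not depend on $x$. To eliminate $x$, we decompose the pair $(q,y)$ into a weighted mean and a difference. Moving to $(q+aw,\,y-bw)$ changes only the difference, and it preserves $(q\cdot x)/a+(y\cdot x)/b$ for \emph{every} $x$. If $q$ and $y$ lie in small matched caps, few such moves can decrease $h(q)/a+h'(y)/b$. For a random pair, having so few improving moves is unlikely.

\subsection{Upper Bounds for Every Database}

In Theorems~\ref{t1}, \ref{t2} and \ref{t4}, the database is any set of $N$ distinct vectors, and $1\le k,m\le N$. Throughout, $0<\delta<1/2$.

\begin{theorem}\label{t1}
Under Assumption~\ref{as}, there is a balanced partition into $m$ lists for which the expected number of lists meeting $\Top_k(q)$ is $O(L^3M_1)$.
\end{theorem}

\begin{theorem}\label{t2}
Under Assumption~\ref{as}, there are a balanced partition into $m$ lists and a router with recall at least $1-\delta$ that never opens more than $\Lambda M_2$ lists.
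\end{theorem}

\begin{itemize}
\item The bounds depend on $N$ only through $p$, and they do not depend on the precision of the vectors.
\item If $k\le N/m$, then $M_1\le2^d$ and $M_2\le2^{d/2}$, however large $m$ is.
\item If $\delta$ is fixed and $\ln(m/p)$ is polynomial in $d$, then $\Lambda=e^{O(\sqrt{d\ln d})}$.
\end{itemize}

\subsection{The Uniform Database Is the Hardest}

\begin{theorem}\label{t3}
Let the query be standard Gaussian. Fix $d$, $m$, $\delta$ and a rational $p\in(0,1)$. There are arbitrarily large databases on the unit sphere such that, for $k=pN$ and every balanced partition into $m$ lists:
\begin{itemize}
\item[\textup{(a)}] the expected number of lists meeting $\Top_k(q)$ is at least $M_1/(c\sqrt d)$;
\item[\textup{(b)}] every router that opens at most $M_2/\Lambda$ lists on average has recall at most $\delta$.
\end{itemize}
\end{theorem}

Thus the worst-case recall rises from $\delta$ to $1-\delta$ within a factor $\Lambda^2$ in the number of probes. Perfect recall can cost exponentially more. For $p=1/m$ and $m=2^{d/2}$, we have $M_2=(3/2)^{d/2}$ but $M_1=m$.

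\subsection{Routing Cost and Exact Search}

The router in the proof of Theorem~\ref{t2} compares volumes of convex sets. Once the partition is known to be good, sampling can replace it.

\begin{theorem}\label{t4}
Under Assumption~\ref{as}, there are a balanced partition into $m$ lists and a routing sample for which Algorithm~2 has recall at least $1-\delta$ and opens at most $\Lambda M_2$ lists. It computes at most $\Lambda M_2(N/m+N/k)$ inner products, including those used for routing.
\end{theorem}

For Gaussian queries and $k\ge m$, this total matches the scanning cost forced by Theorem~\ref{t3}, up to a factor $2\Lambda^2$. For $k=m=\sqrt N$, it is at most $2\Lambda\sqrt N(2-N^{-1/d})^{d/2}$.

For $k=1$, an unrestricted router could memorize the database. The meaningful setting is then an index fixed before the database is drawn. A \emph{trained index} consists of a router and a possibly randomized rule that assigns any vector to one list. The rule is applied independently to each database vector.

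\begin{theorem}\label{t5}
Let $m=N$ and $p=1/N$, so that $M_2=(2-N^{-2/d})^{d/2}$ in case \textup{(G)} and $M_2=2^{d/2}$ in case \textup{(LC)}. Draw $N$ vectors independently from a distribution $P$ on $\R^d$, and draw an independent query satisfying Assumption~\ref{as}.
\begin{itemize}
\item[\textup{(a)}] For every $P$, some trained index with $N$ lists finds an exact maximizer with probability at least $1-\delta$. It opens at most $\Lambda M_2$ lists, which hold at most $\Lambda M_2$ vectors in expectation.
\item[\textup{(b)}] Let $P$ be uniform on the sphere and the query standard Gaussian. A trained index with $N$ lists that scans at most $M_2/\Lambda$ vectors in expectation succeeds with probability at most $\delta$.
\end{itemize}
\end{theorem}

\subsection{Limitations}

Some assumption on the query is necessary, by the grid argument from indexability theory \cite{HKP}. Take distinct unit vectors $a_1,\dots,a_m\in\R^2$, the database $\{(a_i,a_j)\}\subset\R^4$, and $k=m$. Let the query be uniform on the $2m$ vectors $(a_i,0)$ and $(0,a_j)$, which retrieve rows and columns. At recall $3/4$, at least half the points are found by both their row and their column. A list opened by $r$ rows and $r'$ columns holds at most $\min(rr',m)\le\sqrt m\,(r+r')/2$ such points. So the average query opens at least $\sqrt m/2$ lists, whereas $O(\ln^3m)$ suffice under Assumption~\ref{as}.

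The factor $\Lambda$ also matters. In case (G), if $\ln m$ and $\ln(1/p)$ are $o(d)$, then
\[
M_2/m=\exp\big(-(2+o(1))\ln m\,\ln(1/p)/d\big).
\]
Theorem~\ref{t2} then improves on a full scan only when $\ln m\,\ln(1/p)$ exceeds roughly $d^{3/2}$. We make no numerical claim at the parameters of \cite{LOD}, and we do not analyze indexing time.

\section{Conclusion}

For Gaussian queries, we determined the worst-case number of probes of a balanced inverted file, at perfect recall and at high recall, up to the factors $O(\sqrt d\,L^3)$ and $\Lambda^2$. In both cases the uniform database is extremal. We do not know whether routing by inner products with one center per list can attain these bounds. It also remains open whether routing can be made as cheap as scanning for $k=1$, and whether the sphere stays extremal when vectors may be stored in several lists.

\begin{thebibliography}{99}\small
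\bibitem{ALRW} A.~Andoni, T.~Laarhoven, I.~Razenshteyn, and E.~Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. In \emph{SODA}, 2017.
\bibitem{AR} A.~Andoni and I.~Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. In \emph{STOC}, 2015.
\bibitem{AHA} F.~Aurenhammer, F.~Hoffmann, and B.~Aronov. Minkowski-type theorems and least-squares clustering. \emph{Algorithmica}, 20, 1998.
\bibitem{BT} A.~Baernstein and B.~A. Taylor. Spherical rearrangements, subharmonic functions, and $*$-functions in $n$-space. \emph{Duke Math. J.}, 43, 1976.
\bibitem{Ball} K.~Ball. Logarithmically concave functions and sections of convex sets in $\R^n$. \emph{Studia Math.}, 88, 1988.
\bibitem{BL} I.~B\'ar\'any and D.~G. Larman. Convex bodies, economic cap coverings, random polytopes. \emph{Mathematika}, 35, 1988.
\bibitem{BDGL} A.~Becker, L.~Ducas, N.~Gama, and T.~Laarhoven. New directions in nearest neighbor searching with applications to lattice sieving. In \emph{SODA}, 2016.
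\bibitem{Beckner} W.~Beckner. Inequalities in Fourier analysis. \emph{Ann. of Math.}, 102, 1975.
\bibitem{BrL} H.~J. Brascamp and E.~H. Lieb. Best constants in Young's inequality, its converse, and its generalization to more than three functions. \emph{Adv. Math.}, 20, 1976.
\bibitem{CS} K.~L. Clarkson and P.~W. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.}, 4, 1989.
\bibitem{DIRW} Y.~Dong, P.~Indyk, I.~Razenshteyn, and T.~Wagner. Learning space partitions for nearest neighbor search. In \emph{ICLR}, 2020.
\bibitem{HKP} J.~M. Hellerstein, E.~Koutsoupias, and C.~H. Papadimitriou. On the analysis of indexing schemes. In \emph{PODS}, 1997.
\bibitem{ICW} A.~Ingber, T.~Courtade, and T.~Weissman. Compression for quadratic similarity queries. arXiv:1307.6609, 2013.
\bibitem{PQ} H.~J\'egou, M.~Douze, and C.~Schmid. Product quantization for nearest neighbor search. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 33, 2011.
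\bibitem{KPW} S.~Khanna, A.~Padaki, and E.~Waingarten. Learning partition trees for nearest neighbor search. arXiv:2607.09909, 2026.
\bibitem{Laarhoven} T.~Laarhoven. Tradeoffs for nearest neighbors on the sphere. arXiv:1511.07527, 2015.
\bibitem{Leopardi} P.~Leopardi. A partition of the unit sphere into regions of equal area and small diameter. \emph{Electron. Trans. Numer. Anal.}, 25, 2006.
\bibitem{Lieb} E.~H. Lieb. Proof of an entropy conjecture of Wehrl. \emph{Comm. Math. Phys.}, 62, 1978.
\bibitem{Matousek} J.~Matou\v sek. Reporting points in halfspaces. \emph{Comput. Geom.}, 2, 1992.
\bibitem{Pafis} M.~Pafis. Economic cap coverings for log-concave measures. arXiv:2611.29013, 2026.
\bibitem{SV} S.~J. Szarek and D.~Voiculescu. Volumes of restricted Minkowski sums and the free analogue of the entropy power inequality. \emph{Comm. Math. Phys.}, 178, 1996.
\bibitem{LOD} X.~Wu, R.~Guo, S.~Kumar, and D.~Simcha. Local orthogonal decomposition for maximum inner product search. arXiv:1903.10391, 2019.
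\end{thebibliography}

\section{Appendix}

Each function $S$ in Table~\ref{tab} is symmetric, and is nondecreasing and $1$-Lipschitz in each argument. It also satisfies
\begin{equation}\label{S}
\max(u,v)\le S(u,v)\le u+v,\qquad S(\tau u,\tau v)\ge\tau S(u,v)\quad(0\le\tau\le1).
\end{equation}
For $S_1$ in case (G), these facts follow by writing it as $u\sqrt{1-v^2}+v\sqrt{1-u^2}$ when $u^2+v^2\le1$, and as $1$ otherwise. Consequently $M_i\ge1$ and
\begin{equation}\label{F}
F_i(\tau s,\tau s')\le\tau F_i(s,s')\qquad(\tau\ge1).
\end{equation}

\subsection{Proof of Lemma \ref{bias}}

Let $I$ range over the $B$-element subsets of $H$, and consider the convex function
\[
\Phi(\nu)=\int_K\max_I\sum_{i\in I}(y\cdot x_i-\nu_i)\,dy+\frac Bn\sum_{i\in H}\nu_i .
\]
It is unchanged when a constant is added to all the $\nu_i$. On the hyperplane $\sum_i\nu_i=0$, it differs by a bounded amount from $\max_I\sum_{i\in I}(-\nu_i)$. The latter is positively homogeneous, and it is positive for $\nu\ne0$ because $1\le B<n$. So $\Phi$ has a minimizer. For every $\nu$, the maximizing $I$ is unique for almost every $y$. Hence $\Phi$ is differentiable, with $\partial_i\Phi=B/n-|T_i'|$, and this vanishes at the minimizer. \qed

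\subsection{Proof of Lemma \ref{pairs}}

If $s\ge1$ or $s'\ge1$, then $F_i\ge1$ and we take $Z_i=K\times K$. So let $s,s'<1$, and put $u=s^{1/d}$, $v=s'^{1/d}$. We need only consider nonempty $C,C'$.

\paragraph{Step 1: improving moves.} For $a,b>0$ and $q,y\in K$, let $W_{a,b}(q,y)$ be the set of $w\in\R^d$ such that $q+aw\in K$, $y-bw\in K$ and
\[
\frac{h(q+aw)-h(q)}a+\frac{h'(y-bw)-h'(y)}b\le0 .
\]
The body $K$ is convex, and difference quotients of convex functions increase with the step. Therefore
\begin{equation}\label{mono}
W_{\bar a,\bar b}(q,y)\subseteq W_{a,b}(q,y)\qquad(\bar a\ge a,\ \bar b\ge b).
\end{equation}
For matched $C,C'$, put $g(q)=q\cdot x-\nu-h(q)$ and $g'(y)=y\cdot x-\nu'-h'(y)$. If $(q,y)\in C\times C'$ and $w\in W_{a,b}(q,y)$, the terms $\pm w\cdot x$ cancel, and
\begin{equation}\label{cancel}
\frac{g(q+aw)}a+\frac{g'(y-bw)}b\ge\frac{g(q)}a+\frac{g'(y)}b>0 .
\end{equation}

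\paragraph{Step 2: few pairs have few improving moves.} In case (G), let $r_0$ be the radius of $K$, let $\chi\in[0,1]$, and put
\[
E=\{(q,y)\in K^2:q\cdot y>\chi r_0^2\}.
\]
For fixed $y$, the corresponding $q$ lie in a ball of radius $r_0\sqrt{1-\chi^2}$. So $|E|\le(1-\chi^2)^{d/2}$. In case (LC), let $\chi=1$ and $E=\emptyset$. In both cases put $Q(a,b)=a^2+b^2+2\chi ab$. We claim that, for all $\tau>0$,
\begin{equation}\label{count}
\big|\{(q,y)\in K^2\setminus E:\ |W_{a,b}(q,y)|\le\tau\}\big|\le\tau\,Q(a,b)^{d/2}.
\end{equation}

Substitute $q=z+at$ and $y=z-bt$. The Jacobian is $(a+b)^d$, and $z=(bq+ay)/(a+b)$ lies in $K$. In case (G), pairs outside $E$ also satisfy $\|z\|_2\le r_0\sqrt{Q(a,b)}/(a+b)$. In both cases, then, $z$ ranges over a set of volume at most $Q(a,b)^{d/2}/(a+b)^d$.

Fix $z$, and let $\Psi(t)=h(z+at)/a+h'(z-bt)/b$, defined where both arguments lie in $K$. Then $W_{a,b}(q,y)$ is a translate of $\{\Psi\le\Psi(t)\}$. The $t$ for which this set has volume at most $\tau$ lie in a union of nested sublevel sets, each of volume at most $\tau$. They therefore occupy volume at most $\tau$. Integrating over $z$ proves \eqref{count}.

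\paragraph{Step 3: part (a).} Take $(a,b)=(u,v)$ and $(q,y)\in C\times C'$. By \eqref{cancel}, each $w\in W_{u,v}(q,y)$ has $q+uw\in C$ or $y-vw\in C'$. Hence
\[
|W_{u,v}(q,y)|\le s/u^d+s'/v^d=2 .
\]
So $Z_1=E\cup\{|W_{u,v}|\le2\}$ contains $C\times C'$. In case (LC), \eqref{count} gives $|Z_1|\le2(u+v)^d$.

In case (G), let $\theta=\arcsin u+\arcsin v$. If $\theta\ge\pi/2$, then $F_1=1$ and $K\times K$ will do. Otherwise take $\chi=\cos\theta$. The law of cosines, in the triangle with sides $u,v,\sin\theta$ and angle $\pi-\theta$ between the first two, gives $Q(u,v)=\sin^2\theta$. Thus $|Z_1|\le3\sin^d\theta$.

\paragraph{Step 4: the set $Z_2$.} In case (G), now take $\chi=\sqrt{(1-u^2)(1-v^2)}$, so that $|E|\le F_2$. Here and below $F_2=F_2(s,s')$. Let $\Gamma$ consist of the pairs $(i/d,j/d)$ with positive integers $i,j$ and $i+j\in\{d,d+1\}$. There are fewer than $2d$ of them. Define
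\[
Z_2=E\cup\bigcup_{(a,b)\in\Gamma}\big\{|W_{a,b}|\le e^{\Delta+2}F_2\,Q(a,b)^{-d/2}\big\}.
\]
By \eqref{count}, $|Z_2|\le(1+2de^{\Delta+2})F_2\le16de^\Delta F_2$.

We next give a sufficient condition for membership. Let $a,b>0$ with $a+b=1$, and put $D=b^2u^2+a^2v^2$. In case (G), Cauchy--Schwarz gives
\[
Q(a,b)=D+\Big(b\sqrt{1-u^2}+a\sqrt{1-v^2}\Big)^2\le D\,(u^{-2}+v^{-2}-1).
\]
In case (LC), it gives $Q(a,b)=(a+b)^2\le D(u^{-2}+v^{-2})$. In both cases,
\[
ss'D^{-d/2}\le F_2\,Q(a,b)^{-d/2}.
\]
Round $a,b$ up to multiples of $1/d$, obtaining $(\bar a,\bar b)\in\Gamma$. The function $\sqrt Q$ is a seminorm dominated by the $\ell_1$ norm, and $Q(a,b)\ge1/2$. So $Q(\bar a,\bar b)^{d/2}\le(1+\sqrt2/d)^dQ(a,b)^{d/2}\le e^2Q(a,b)^{d/2}$. With \eqref{mono}, this shows
\begin{equation}\label{member}
|W_{a,b}(q,y)|\le e^\Delta ss'D^{-d/2}\quad\Longrightarrow\quad(q,y)\in Z_2 .
\end{equation}
It remains to choose $a$, for given matched $C,C'$, so that this condition holds on most of $C\times C'$.

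\paragraph{Step 5: exponential majorants.} Let $V(t)=|\{q\in K:g(q)>t\}|$. Since $g$ is concave, Brunn--Minkowski shows that $\ln V$ is concave. Also $V$ is positive near $0$, equals $1$ for very negative $t$, and has $V(0)\le s<1$. A supporting line at $0$ therefore gives $\beta_0>0$ with $V(t)\le\min(1,se^{-\beta_0t})$ for all $t$. For $\beta=(1-1/L)\beta_0$,
\begin{equation}\label{mgf}
\int_Ke^{\beta g}=\int_{-\infty}^\infty\beta e^{\beta t}V(t)\,dt\le Ls^{1-1/L}\le eLs ,
\end{equation}
because $\ln(1/s)\le L$. Likewise $\int_Ke^{\beta'g'}\le eLs'$ for some $\beta'>0$.

Put $\varepsilon=\min(1/2,\sqrt{\lambda/d})$, so that $d\varepsilon+\lambda/\varepsilon\le\Delta$. For $a\in(0,1)$ and $b=1-a$, let
\[
\varepsilon_1=\varepsilon\,b^2u^2/D,\qquad\varepsilon_2=\varepsilon\,a^2v^2/D .
\]
These sum to $\varepsilon$. By the intermediate value theorem, we can choose $a$ so that
\[
(1-\varepsilon_1)\beta a=(1-\varepsilon_2)\beta'b .
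\]
Define
\[
f=\mathbf 1_Ke^{(1-\varepsilon_1)\beta g},\qquad f'=\mathbf 1_Ke^{(1-\varepsilon_2)\beta'g'},\qquad J(z)=\int f(z+at)f'(z-bt)\,dt .
\]
For $(q,y)\in C\times C'$ and $w\in W_{a,b}(q,y)$, the choice of $a$ and \eqref{cancel} give $f(q+aw)f'(y-bw)\ge1$. Integrating over $w$,
\begin{equation}\label{WJ}
|W_{a,b}(q,y)|\le J(bq+ay).
\end{equation}

\paragraph{Step 6: Young's inequality.} Let $1/r=1-\varepsilon$ and $1/r_i=1-\varepsilon_i$. The sharp Young inequality \cite{Beckner,BrL} states that, for functions on $\R^d$,
\[
\|f_1*f_2\|_r\le\Big(\frac{A(\varepsilon_1)A(\varepsilon_2)}{A(\varepsilon)}\Big)^{d/2}\|f_1\|_{r_1}\|f_2\|_{r_2},\qquad A(t)=\frac{t^t}{(1-t)^{1-t}} .
\]
Since $0\le(1-t)\ln(1-t)+t\le t^2$ on $[0,1)$,
\[
\frac{A(\varepsilon_1)A(\varepsilon_2)}{A(\varepsilon)}\le e^{\varepsilon^2}\Big(\frac{b^2u^2}D\Big)^{\varepsilon_1}\Big(\frac{a^2v^2}D\Big)^{\varepsilon_2}.
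\]
We have $J=f_1*f_2$ for $f_1=b^{-d}f(\cdot/b)$ and $f_2=a^{-d}f'(\cdot/a)$. By \eqref{mgf},
\[
\|f_1\|_{r_1}\le b^{-d\varepsilon_1}(eLs)^{1-\varepsilon_1},\qquad\|f_2\|_{r_2}\le a^{-d\varepsilon_2}(eLs')^{1-\varepsilon_2}.
\]
Multiply these bounds and use $s=u^d$, $s'=v^d$. With $\tau_0=ss'D^{-d/2}$, the result is
\[
\|J\|_r\le e^{d\varepsilon^2/2}(eL)^2\,ss'D^{-d\varepsilon/2}=e^{d\varepsilon^2/2}(eL)^2(ss')^{1-\varepsilon}\tau_0^\varepsilon .
\]
As $r\le2$, it follows that $\int J^r\le e^{d\varepsilon^2}(eL)^4ss'\tau_0^{r-1}$.

Finally, $f(q)f'(y)\ge1$ on $C\times C'$, and the map $(q,y)\mapsto bq+ay$ pushes the measure $f(q)f'(y)\,dq\,dy$ forward to $J(z)\,dz$. For $\tau=e^\Delta\tau_0$, using $r-1\ge\varepsilon$,
\begin{align*}
\big|\{(q,y)\in C\times C':J(bq+ay)>\tau\}\big|&\le\int_{\{J>\tau\}}J\le\tau^{1-r}\int J^r\\
&\le e^{d\varepsilon^2-\varepsilon\Delta}(eL)^4ss'\le\eta ss' .
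\end{align*}
By \eqref{WJ} and \eqref{member}, all other pairs in $C\times C'$ lie in $Z_2$. \qed

\subsection{Proofs of Theorems \ref{t1} and \ref{t2}}

Run Algorithm 1. Each pass at least halves $H$, so there are $O(L)$ groups per level and $O(L^2)$ in all. A member of a group finds no center with probability $(1-B/n)^{n_c}\le1/(2m)$. Each level also leaves at most $B$ indices over. The overflow therefore has expected size $O(LB)$ and meets $O(L)$ lists in expectation.

Fix a group $G$ at level $j$, taken from a set $H$ of size $n$. Put
\[
s=\frac{2^jp}{\gamma^2},\qquad s'=\frac{2B}{\gamma^2n}.
\]
Then $s\ge p$ and $s'\ge1/m$. By \eqref{levels}, $n\le3N/2^j$, so $3ms'\ge3N/(\gamma^2n)\ge s/p$. Applying \eqref{F} with $\tau=3ms'$ gives $F_i(s,s')\le3s'M_i$. Since $n_c\le Ln/B$,
\begin{equation}\label{cost}
n_c\,F_i(s,s')\le6L\gamma^{-2}M_i\qquad(i=1,2).
\end{equation}

Draw the two samples that define the caps $C_i$ and $C_i'$, independently of the centers. Let $Z_1,Z_2$ be the random sets that Lemma~\ref{pairs} gives for their envelopes and for $s,s'$. Fix $i\in G$ and $(q,y)\in T_i\times T_i'$. By \eqref{sample}, each of the events $q\notin C_i$ and $y\notin C_i'$ has probability at most $\gamma$. So does each of $|C_i|>s$ and $|C_i'|>s'$, by Markov's inequality, the definition of the level, and \eqref{group}. Therefore
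\begin{equation}\label{good}
\Pr\{C_i,C_i'\text{ are matched and }(q,y)\in C_i\times C_i'\}\ge1-4\gamma .
\end{equation}

\paragraph{Theorem \ref{t1}.} Take $\gamma=1/8$, and let $U=\bigcup_{i\in G}T_i\times T_i'$. By \eqref{good}, each point of the deterministic set $U$ lies in $Z_1$ with probability at least $1/2$. Thus $|U|\le2\E|Z_1|\le6F_1(s,s')$.

The bucket of a center $y$ meets $\Top_k(q)$ only if $(q,y)\in U$. The expected number of such buckets in $G$ is at most $n_c|U|=O(LM_1)$, by \eqref{cost}. Sum over the groups, count two lists per bucket, and add the overflow. The expectation over the query and the centers is $O(L^3M_1)$, and some choice of centers does at least as well. \qed

\paragraph{Theorem \ref{t2}.} Take $\gamma=\delta/60$ and $\eta=\gamma^5$. The router opens the lists that meet the overflow. It also opens the lists that meet the bucket of any center $y$ with $(q,y)\in Z_2$, where $Z_2$ is the set for the group of that center. By \eqref{cost}, the expected number of opened lists is at most
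\[
M=O(d\,e^\Delta L^3\gamma^{-2}M_2).
\]

If $i\in G$ is placed in a bucket, its center is uniform on $T_i'$ and independent of the query and the samples. By \eqref{good} and Lemma~\ref{pairs}(b), the probability that $i$ is in $\Top_k(q)$ but in no opened list is at most
\[
\frac nB\,\E\big|(T_i\times T_i')\setminus Z_2\big|\le4\gamma|T_i|+\frac nB\,\eta ss'=4\gamma|T_i|+2\gamma\,2^{j(i)}p .
\]
By \eqref{levels}, these bounds sum to at most $10\gamma k=\delta k/6$.

By Markov's inequality, we can fix the centers and the samples so that the mean number of opened lists is at most $3M$ and the recall is at least $1-\delta/2$. Now open nothing on any query that asks for more than $6M/\delta$ lists. Such queries have probability at most $\delta/2$, so the recall remains at least $1-\delta$. Finally $\lambda=O(\ln(L/\delta))$, which gives $6M/\delta\le\Lambda M_2$ for a large enough $c$. \qed

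\subsection{Proof of Theorem \ref{t3}}

Let $\sigma$ be the uniform probability measure on the unit sphere, and let $\Omega(\theta)$ be the measure of a spherical cap of angular radius $\theta$. For $\theta\le\pi/2$, the cap has more area than its base and less than a sphere of radius $\sin\theta$. This gives
\begin{equation}\label{cap}
(2\pi d)^{-1/2}\sin^{d-1}\theta\le\Omega(\theta)\le\sin^{d-1}\theta .
\end{equation}
The exponent $d-1$ costs only a constant:
\begin{equation}\label{dim}
S_i\big(p^{1/(d-1)},m^{-1/(d-1)}\big)^{d-1}\ge F_i(p,1/m)/4 .
\end{equation}
To see this, let $u\le v$ be $p^{1/d}$ and $m^{-1/d}$ in increasing order. Put $t=1/(d-1)$ and $S=S_i(u,v)$. Then $u-u(u/v)^t\le tu\ln(v/u)\le tv/e$. By \eqref{S} and the Lipschitz property,
\[
S_i(u^{1+t},v^{1+t})\ge v^t(S-tv/e)\ge v^tS(1-t/e).
\]
Raising this to the power $d-1$ and using $v\ge S/2$ proves \eqref{dim}.

We first treat a continuous problem.

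\begin{lemma}\label{sphere}
Let $(q,x)$ have density $\kappa(q\cdot x)$ with respect to $\sigma\times\sigma$, where $\kappa$ is nondecreasing and at most $1/p$. Let $\psi_1,\dots,\psi_m\ge0$ be functions on the sphere that sum to one, with integrals $\mu_j$. Let $Y_1,\dots,Y_m$ be subsets of the sphere. Then, with $F_2=F_2(p,1/m)$ as in case \textup{(G)},
\[
\sum_j\E\big[\psi_j(x)\mathbf 1_{Y_j}(q)\big]\le\frac\delta2+\frac{\Lambda_0}{F_2}\sum_j\mu_j\sigma(Y_j),
\]
where $\Lambda_0=\exp O\big(\sqrt{d\ln(1/\delta)}+\ln(1/\delta)\big)$.
\end{lemma}

\begin{proof}
Put $\zeta=\delta/10$. Both $q$ and $x$ are uniform. Replace each $\psi_j$ by two copies of $\psi_j/2$, so that all masses are at most $1/2$. The terms of mass below $\zeta/m$ contribute at most $2\zeta$. The terms with $\sigma(Y_j)\ge F_2/\Lambda_0$ contribute at most the last term of the bound. It remains to prove
\[
\E[\psi(x)\mathbf 1_Y(q)]\le3\zeta\mu
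\]
whenever $\psi$ has mass $\mu\in[\zeta/m,1/2]$ and $\sigma(Y)<F_2/\Lambda_0$.

Let $\omega=\sqrt{2\ln(1/\zeta)/(d-1)}$. If $\omega>1/6$, then $d=O(\ln(1/\delta))$. In that case the direct bound
\[
\frac1\mu\E[\psi(x)\mathbf 1_Y(q)]\le\frac{\sigma(Y)}{\max(\mu,p)}\le\frac{2^d\sigma(Y)}{\zeta F_2}
\]
is enough. So let $\omega\le1/6$.

Among functions with values in $[0,1]$ and mass $\mu$, the expectation is maximized by the indicator of a set $A$. The Baernstein--Taylor inequality \cite{BT} states that, for nondecreasing $\kappa$ and sets of given measures, $\int_A\int_Y\kappa(q\cdot x)\,d\sigma\,d\sigma$ is largest for concentric caps. We may therefore take $A$ and $Y$ to be caps about a point $o$, and we must show $\Pr\{q\in Y\mid x\in A\}\le3\zeta$.

Condition on $x\in A$. Let $\alpha\le\pi/2$ be the angle between $o$ and $x$, and $\varphi$ the angle between $x$ and $q$. Put $\bar\varphi=\min(\varphi,\pi/2)$. Then
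\[
q\cdot o=\cos\alpha\cos\varphi+\xi\sin\alpha\sin\varphi ,
\]
where $\xi$ is a coordinate of a uniform unit vector in $\R^{d-1}$. Each of the inequalities
\[
\Omega(\alpha)\ge\zeta^2/m,\qquad\Omega(\bar\varphi)\ge\zeta^2p,\qquad\xi\le\omega
\]
fails with probability at most $\zeta$. Indeed, $\Omega(\alpha)$ is uniform on $[0,\mu]$, we have $\kappa\le1/p$, and $\Pr\{\xi>\omega\}\le e^{-(d-1)\omega^2/2}$.

Suppose all three hold, and define $\theta\in[0,\pi/2]$ by $\cos\theta=\cos\alpha\cos\bar\varphi+\omega\sin\alpha\sin\bar\varphi$. The angle between $q$ and $o$ is at least $\theta$. Since $\sin\alpha\sin\bar\varphi\le S_2(\sin\alpha,\sin\bar\varphi)^2$,
\[
\sin^2\theta\ge(1-3\omega)\,S_2(\sin\alpha,\sin\bar\varphi)^2 .
\]
Now \eqref{cap}, \eqref{S} and \eqref{dim} give $\Omega(\theta)\ge(2\pi d)^{-1/2}e^{-3\omega d}\zeta^2F_2/4$. For a suitable $\Lambda_0$ this exceeds $\sigma(Y)$, and so $q\notin Y$.
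\end{proof}

To prove the theorem, let $N\to\infty$ through values for which $N/m$ and $pN$ are integers. Divide the sphere into $N$ cells of equal measure and angular diameter at most $\epsilon_N\to0$ \cite{Leopardi}. Take one database vector from each cell. A balanced partition then divides the sphere into regions $A_j$ of measure $1/m$.

Define $\alpha_*,\varphi_*$ by $\Omega(\alpha_*)=1/m$ and $\Omega(\varphi_*)=p$. Let $\theta_q$ be the angle from $q$ to its $k$th best vector. The union of the cells of $\Top_k(q)$ has measure $p$ and lies between the caps about $q$ of radii $\theta_q\pm\epsilon_N$. Hence $|\theta_q-\varphi_*|\le\epsilon_N$.

(a) List $j$ meets $\Top_k(q)$ whenever the direction of $q$ is at angle less than $\varphi_*-2\epsilon_N$ from $A_j$. By spherical isoperimetry, caps have the smallest neighborhoods among sets of given measure. So this event has probability at least $\Omega(\min(\pi/2,\alpha_*+\varphi_*))-o(1)$. If $\alpha_*+\varphi_*\ge\pi/2$, the main term is $1/2\ge F_1(p,1/m)/2$. Otherwise it is at least $F_1(p,1/m)/(4\sqrt{2\pi d})$, by \eqref{cap} and \eqref{dim}. Sum over the $m$ lists.

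(b) Condition on $\|q\|_2$, and let $Y_j$ be the set of directions for which list $j$ is opened. Take $\psi_j=\mathbf 1_{A_j}$ and $\kappa=p^{-1}\mathbf 1_{[\cos\varphi_*,1]}$. The recall equals the left side of Lemma~\ref{sphere} up to $o(1)$, uniformly over partitions and routers. Averaging over $\|q\|_2$,
\[
\text{recall}\le\frac\delta2+\frac{\Lambda_0}{M_2}\,\E[\text{number of opened lists}]+o(1).
\]
For $c$ large we have $\Lambda\ge4\Lambda_0/\delta$, and the claim follows for large $N$. \qed

\subsection{Proof of Theorem \ref{t4}}

Apply Theorem~\ref{t2} with $\zeta=\delta/3$ in place of $\delta$. It gives a partition and a reference router that opens at most $T$ lists, where $T\ge1$. Take $n_0=\lceil T/(\zeta p)\rceil$ and fix a query.

The number of draws in $\Top_k(q)$ is binomial with mean $pn_0\ge1/\zeta$. By Chebyshev's inequality, Algorithm 2 keeps all of them with probability at least $1-\zeta$.

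Suppose a list opened by the reference router holds a fraction $w$ of $\Top_k(q)$. No draw falls in this part with probability at most $e^{-wpn_0}$, and $we^{-wpn_0}\le1/(pn_0)\le\zeta/T$. Summed over those lists, the expected loss is at most $\zeta$.

So the recall, averaged over the sample, is at least $1-3\zeta$, and some sample achieves this. The algorithm opens $O(T/\delta)$ lists and computes $O((T/\delta)(N/k+N/m))$ inner products. The factor $O(1/\delta)$ is absorbed by enlarging $c$. \qed

\subsection{Proof of Theorem \ref{t5}}

(a) First let $P$ be uniform on $N_0$ distinct points, where $N$ divides $N_0$. Put $t=\min(N,\lceil\ln(4/\delta)\rceil)$. Apply Theorem~\ref{t2} to these $N_0$ points, with $N$ lists, $k=tN_0/N$ and error $\delta/(4t)$. By \eqref{F}, after enlarging $c$, the router opens at most $\Lambda M_2$ lists. Each list receives one database vector in expectation, independently of the query.

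The database misses the top $k$ of the $N_0$ points with probability $(1-t/N)^N\le\delta/4$. Each point enters the database with probability at most $N/N_0$. So the probability that the database contains a top-$k$ point in an unopened list is at most
\[
\frac N{N_0}\cdot k\cdot\frac\delta{4t}=\frac\delta4 .
\]
Outside these two events, the maximizer is found.

For general $P$, choose distributions $P_l$ of the above form that converge weakly to $P$. Couple $x\sim P$ with $\tilde x\sim P_l$ so that $\|x-\tilde x\|_2\to0$ in probability. To assign $x$ to a list, draw $\tilde x$ conditionally on $x$ and use the index for $P_l$. The gap between the largest score $q\cdot x_i$ and the next strictly smaller one, if there is one, is positive, and its distribution does not depend on $l$. For large $l$, every maximizer of $q\cdot\tilde x_i$ therefore also maximizes $q\cdot x_i$ with probability at least $1-\delta/2$. The total failure probability is at most $\delta$.

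(b) The direction of the query and the maximizer have joint density $N(1-\Omega(\varphi))^{N-1}$, where $\varphi$ is the angle between them. This is at most $N$ and is nondecreasing in their inner product. Condition on $\|q\|_2$. Let $\psi_j(x)$ be the probability that $x$ is assigned to list $j$, and let $Y_j$ be the set of directions that open it. The success probability is the left side of Lemma~\ref{sphere}, and the expected number of scanned vectors is $N\sum_j\mu_j\sigma(Y_j)$. Averaging over $\|q\|_2$, the success probability is at most $\delta/2+\Lambda_0/\Lambda\le\delta$. \qed

\end{document}
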